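# A short proof of asymptotic normality in dynamic vector mode regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kemp, Parente and Santos Silva showed that the kernel estimator of a linear multivariate conditional mode is asymptotically normal. Their conditions include stationary ergodic data, a smooth conditional density with a unique non-degenerate mode, and an undersmoothing bandwidth that does not shrink too fast. We give a short proof of their theorem, based on one expansion of the objective function that holds over the whole parameter space. The proof needs no preliminary consistency theorem, no sample Hessian and no uniform ergodic theorem. It covers the original range of bandwidths and, for a system of $G$ equations, uses four moments of the regressors instead of more than $G+4$.

*JEL classification code:* C13, C14, C32.

*Key words:* Ergodic data, Martingales, Mode regression, Quadratic approximation.

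## 1. INTRODUCTION

Mode regression describes how the most likely value of an outcome depends on covariates. Building on Lee (1989) and Kemp and Santos Silva (2012), Kemp, Parente and Santos Silva (2015, 2020), henceforth KPS, estimate a linear conditional mode for a vector of outcomes by maximizing a kernel estimate of the density of the residuals at the origin. Their central result, Theorem 3, gives conditions under which the global maximizer is asymptotically normal for stationary ergodic data.[1]

The result is delicate because the objective function is not concave and becomes rougher as the bandwidth shrinks. The convexity arguments of Hjort and Pollard (1993) therefore do not apply. Finding a well-behaved local maximizer, as Yao and Li (2014) do for independent observations, leaves open the possibility of a higher peak elsewhere. Maximal inequalities such as those of Seo and Otsu (2018) require mixing rates, which are not assumed here. KPS follow the route taken by Parzen (1962) for the unconditional mode. They prove that the objective function converges uniformly, deduce consistency, prove that the Hessian converges uniformly, and expand the first-order condition.

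In this paper we prove their theorem, under conditions implied by theirs, by comparing values of the objective function. This way of obtaining a limit distribution is classical; see Chernoff (1954), Pollard (1985) and Sherman (1993), and Eddy (1980) for a local analysis of the kernel mode. The use of error bounds that grow with the distance from the true parameter goes back to Huber (1967); see also Kim and Pollard (1990). Such arguments normally begin once consistency is known. Our observation is that here a single elementary bound controls the error over the whole parameter space, while the mode restriction supplies a quadratic upper bound one observation at a time. Together these give the rate of convergence directly.

Section 2 states the theorem and compares the two proofs, and Section 3 concludes. The complete proof is in the appendix.

[1] Numbering and comparisons refer to the 2015 discussion paper. We have not examined the proofs in the 2020 journal version.

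## 2. MAIN RESULTS

### 2.1. Model and estimator

Let $Y_t\in\mathbb R^G$ and $Z_t\in\mathbb R^K$ satisfy

$$Y_t=A_0Z_t+U_t=X_t\alpha_0+U_t,$$

where $X_t=Z_t'\otimes I_G$, $\alpha_0=\operatorname{vec}(A_0)\in\mathbb R^p$ and $p=GK$. Lags of $Y_t$ may appear in $Z_t$. Put $\mathcal F_{t-1}=\sigma\{(Y_{t-1-j},Z_{t-j}):j\ge0\}$, so that $Z_t$ is $\mathcal F_{t-1}$-measurable and $U_t$ is $\mathcal F_t$-measurable.

Given a kernel $\mathcal K$ and non-random bandwidths $\delta_T>0$, the estimator $\widehat\alpha_T$ is any measurable global maximizer of

$$Q_T(\alpha)=\frac1{T\delta_T^G}\sum_{t=1}^T\mathcal K\left(\frac{Y_t-X_t\alpha}{\delta_T}\right)$$

over a parameter space $\mathcal A\subset\mathbb R^p$.

### 2.2. Asymptotic result

We write $\|\cdot\|$ for the Euclidean norm of an array, $\nabla$ for the gradient as a column vector, and $\nabla^2$ for the Hessian. Our assumptions are as follows.

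- **B1.** *(Data)* The sequence $\{(Y_t,Z_t)\}_{t\in\mathbb Z}$ is strictly stationary and ergodic.
- **B2.** *(Conditional Density)* Given $\mathcal F_{t-1}$, $U_t$ has a three times differentiable density $f_t$. This density and its derivatives up to order three are bounded by one non-random constant. Moreover, $f_t(u)<f_t(0)$ for $u\ne0$, and $\nabla^2f_t(0)$ is negative definite.
- **B3.** *(Parameter Space)* $\mathcal A$ is compact and $\alpha_0$ is an interior point.
- **B4.** *(Regressors)* $\mathrm E\|Z_t\|^4<\infty$, and $\Pr(X_tv\neq0)>0$ for every $v\ne0$.
- **B5.** *(Kernel)* $\mathcal K$ is twice continuously differentiable, $\mathcal K$ and $\nabla\mathcal K$ are bounded, and $\nabla\mathcal K$ and $\nabla^2\mathcal K$ are square integrable. Also, $\int(1+\|s\|^2)|\mathcal K(s)|\,ds<\infty$, $\int\mathcal K(s)\,ds=1$ and $\int s\mathcal K(s)\,ds=0$.
- **B6.** *(Bandwidth)* $\ln T/(T\delta_T^{G+4})\to0$ and $T\delta_T^{G+6}\to0$.

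Assumptions A1–A12 of KPS imply these. Indeed, B1 is A1, B2 combines A2 and A8, B3 combines A3 and A9, and B6 is A12. Assumption B4 follows from A5 and A10, the latter of which asks for a moment of order greater than $G+4$. Assumption B5 follows from A6 and A11, which also ask for a bounded third derivative. The next theorem therefore contains Theorem 3 of KPS.

**Theorem 1 (Asymptotic Normality)** *Suppose that B1–B6 hold, and let*

$$\mathcal M=\int\nabla\mathcal K(s)\nabla\mathcal K(s)'\,ds,\qquad B_0=\mathrm E\left[f_t(0)X_t'\mathcal MX_t\right],\qquad D_0=\mathrm E\left[X_t'\nabla^2f_t(0)X_t\right].$$

*Then $D_0$ is negative definite and*

$$\sqrt{T\delta_T^{G+2}}\,(\widehat\alpha_T-\alpha_0)\xrightarrow{d}\mathcal N\left(0,D_0^{-1}B_0D_0^{-1}\right).$$

### 2.3. Comparison with the earlier proof

The proof in KPS rests on their Theorem 2 and Lemmas 1–7. It contains two uniform convergence arguments, each using a grid, Freedman's (1975) inequality and a uniform ergodic theorem. The argument for the Hessian also needs a separate tail estimate for large regressors, which is the source of the moment of order greater than $G+4$. The score is handled with the von Bahr–Esseen inequality.

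We keep three ideas from that proof: centring at conditional means, combining a grid with an exponential bound, and the calculation of the variance of the score. We use the grid once, and derive the exponential bound from the usual supermartingale behind Freedman's inequality. The remaining work is avoided for three reasons.

First, values of the kernel are bounded however large $Z_t$ is, whereas the terms of the Hessian grow like $\|Z_t\|^2$. We subtract the linear Taylor term only from observations whose regressors are not large, and leave the others as they are. Both kinds then obey the same variance bound at every parameter value, so there is no tail term to estimate.

Second, we never need the sum of the conditional means to converge to a population objective function. Each $f_t$ lies below a concave paraboloid on the relevant ball, and averaging these paraboloids requires only the ordinary ergodic theorem for one matrix. This replaces the consistency proof and both uses of the uniform ergodic theorem.

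Third, the terms of the resulting score are bounded by a constant that tends to zero, so the Lindeberg condition is automatic.

## 3. CONCLUDING REMARKS

Under B1–B6, one expansion of the objective function yields the consistency, rate and limit distribution of the estimator. We have not revisited the other results of KPS, such as consistency under A1–A7 alone or the estimation of the covariance matrix.

The second derivative of the kernel is used only to obtain inequality (8) below. That inequality also holds if $\mathcal K$ has compact support and a Lipschitz gradient, because its integrand is then at most a constant times $\|a\|^4$ and vanishes outside two translates of the support. With the other assumptions unchanged, Theorem 1 thus extends to the biweight kernel $\mathcal K(s)\propto(1-\|s\|^2)_+^2$. Yamasaki and Tanaka (2023) find this kernel optimal for mode estimation among non-negative radial kernels, but note that it fails the smoothness conditions of their normality theorem.

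## APPENDIX

### A1. Notation and standard results

Sums run over $t=1,\dots,T$, and $T$ is taken to be large. The letter $C$ denotes non-random constants that do not depend on $t$, $T$ or the parameter value. Put $m_j=T^{-1}\sum\|Z_t\|^j$, which is $O_p(1)$ for $1\le j\le4$, and note that $\|X_tv\|\le\|Z_t\|\|v\|$. The conditional moments $\mathrm E_{t-1}$ and $\operatorname{Var}_{t-1}$ given $\mathcal F_{t-1}$ are computed by integrating against $f_t$, so they are defined for all parameter values at once.

We use two limit theorems.

*Ergodic theorem.* Sample averages of an integrable function of a stationary ergodic sequence converge almost surely to its expectation. This applies to functions of $(Z_t,f_t)$. A continuous density is determined by its distribution, so by B1 the density $f_t$ is almost surely a fixed measurable function of $\{(Y_{t-1-j},Z_{t-j})\}_{j\ge0}$.

*Martingale central limit theorem.* For each $T$, let $\xi_{1T},\dots,\xi_{TT}$ be martingale difference vectors with respect to $\{\mathcal F_t\}$. Suppose that $\|\xi_{tT}\|\le b_T$ for constants $b_T\to0$, and that $\sum\operatorname{Var}_{t-1}(\xi_{tT})\xrightarrow{p}B$ for a constant matrix $B$. Then $\sum\xi_{tT}\xrightarrow{d}\mathcal N(0,B)$. This is a special case of Hall and Heyde (1980, Corollary 3.1), combined with the Cramér–Wold device.

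Write $\delta=\delta_T$, $r=(T\delta^{G+2})^{-1/2}$ and $\rho=r/\delta$. These definitions and B6 give

$$\delta^{G+2}r^2=\delta^{G+4}\rho^2=\frac1T,\qquad\rho\sqrt{\ln T}\to0,\qquad\frac\delta\rho\to0.\tag{1}$$

In particular, $\rho$, $\delta$ and $r$ tend to zero. For any $\mathcal F_{t-1}$-measurable vector $a$, a change of variables gives

$$\mathrm E_{t-1}\mathcal K\left(\frac{U_t-a}\delta\right)=\delta^G\int\mathcal K(s)f_t(a+\delta s)\,ds.\tag{2}$$

### A2. Proofs

**Proof of Theorem 1** Set $\alpha=\alpha_0+rv$. All feasible values of $v$ lie in the ball $V_T=\{v:\|v\|\le R/r\}$, where $R$ is the diameter of $\mathcal A$. Among them, $\widehat v=(\widehat\alpha_T-\alpha_0)/r$ maximizes

$$\Lambda_T(v)=\frac{Q_T(\alpha_0+rv)-Q_T(\alpha_0)}{r^2}=\sum q_t(v),\qquad q_t(v)=\delta^2\left[\mathcal K\left(\frac{U_t}\delta-\rho X_tv\right)-\mathcal K\left(\frac{U_t}\delta\right)\right].$$

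Let $J_t$ be the indicator of the event $\rho\|Z_t\|\le1$, which belongs to $\mathcal F_{t-1}$, and define

$$g_t=-\delta^2\rho J_tX_t'\nabla\mathcal K(U_t/\delta),\qquad e_t(v)=q_t(v)-g_t'v.$$

Because $\mathcal K$ and $\nabla\mathcal K$ are bounded,

$$|q_t(v)|\le C\delta^2,\qquad\|g_t\|\le C\delta^2.\tag{3}$$

Centring at conditional means gives the identity $\Lambda_T(v)=\sum\mathrm E_{t-1}q_t(v)+S_T'v+N_T(v)$, where

$$S_T=\sum(g_t-\mathrm E_{t-1}g_t),\qquad N_T(v)=\sum\left[e_t(v)-\mathrm E_{t-1}e_t(v)\right].$$

Lemmas 1–3 below treat these three terms. By Lemma 1(i) and Lemma 2, there is $\eta_T=o_p(1)$ such that

$$|\Lambda_T(v)-S_T'v-F_T(v)|\le\eta_T(1+\|v\|^2)\quad\text{for all }v\in V_T,\tag{4}$$

where

$$F_T(v)=\frac1{Tr^2}\sum\left[f_t(rX_tv)-f_t(0)\right].$$

By Lemma 3, $S_T\xrightarrow{d}\mathcal N(0,B_0)$.

First compare $\widehat v$ with $0$. By (4) and Lemma 1(ii),

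$$0=\Lambda_T(0)\le\Lambda_T(\widehat v)\le\eta_T+\|S_T\|\|\widehat v\|-(\kappa_T-\eta_T)\|\widehat v\|^2,$$

where $\kappa_T$ converges to a positive constant. Hence $\widehat v=O_p(1)$.

Next compare $\widehat v$ with $v^*=-D_0^{-1}S_T$, noting that $D_0$ is negative definite by Lemma 1(iii). Since $v^*=O_p(1)$ and $\alpha_0$ is an interior point, $v^*$ is feasible with probability tending to one. By (4) and Lemma 1(iii), we have $\Lambda_T(v)=S_T'v+\frac12v'D_0v+o_p(1)$ at both $v=\widehat v$ and $v=v^*$. Completing the square gives, with probability tending to one,

$$0\le\Lambda_T(\widehat v)-\Lambda_T(v^*)=\tfrac12(\widehat v-v^*)'D_0(\widehat v-v^*)+o_p(1).$$

As $D_0$ is negative definite, $\widehat v=-D_0^{-1}S_T+o_p(1)$, which proves the theorem. $\square$

**Lemma 1** *Under B1–B6:*

*(i) $\left|\sum\mathrm E_{t-1}q_t(v)-F_T(v)\right|\le C(\delta/\rho)m_1\|v\|$ for all $v$;*

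*(ii) $F_T(v)\le-\kappa_T\|v\|^2$ for all $v\in V_T$, where $\kappa_T$ converges almost surely to a positive constant;*

*(iii) $D_0$ is negative definite, and $F_T(v_T)=\frac12v_T'D_0v_T+o_p(1)$ whenever $v_T=O_p(1)$.*

**Proof.** (i) Put $a=rX_tv$ and $h(u)=f_t(a+u)-f_t(u)$. By (1) and (2),

$$\mathrm E_{t-1}q_t(v)=\frac1{Tr^2}\int\mathcal K(s)h(\delta s)\,ds.$$

The third derivatives of $f_t$ are bounded, so $\|\nabla^2h\|\le C\|a\|$ everywhere. Expanding $h$ at zero and using the moment conditions in B5, we see that the integral differs from $h(0)$ by at most $C\delta^2\|a\|$. Now sum over $t$ and use $\delta^2/r=\delta/\rho$.

(ii) Define

$$c_t=\inf\left\{\frac{f_t(0)-f_t(u)}{\|u\|^2}:0<\|u\|\le1+R\|Z_t\|\right\}.$$

The infimum can be taken over rational $u$, so $c_t$ is a measurable function of $(Z_t,f_t)$. Since $\nabla f_t(0)=0$ and $\nabla^2f_t$ is bounded, $c_t\le C$.

We also have $c_t>0$ for each realization. Near the origin, the ratio is bounded away from zero because $\nabla^2f_t(0)$ is negative definite. On the remaining compact annulus, it is continuous and positive because the mode is unique.

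For $v\in V_T$ we have $\|rX_tv\|\le R\|Z_t\|$, and therefore

$$F_T(v)\le-v'\left(T^{-1}\sum c_tX_t'X_t\right)v.$$

By the ergodic theorem, the matrix in parentheses converges to $\mathrm E[c_tX_t'X_t]$, which is positive definite by B4. Take $\kappa_T$ to be the smallest eigenvalue of the matrix in parentheses.

(iii) For $v\neq0$, B2 and B4 give $v'D_0v=\mathrm E[(X_tv)'\nabla^2f_t(0)X_tv]<0$. By Taylor's theorem,

$$\left|F_T(v)-\tfrac12v'\left(T^{-1}\sum X_t'\nabla^2f_t(0)X_t\right)v\right|\le Crm_3\|v\|^3,$$

and the matrix in parentheses converges to $D_0$ by the ergodic theorem. $\square$

**Lemma 2** *Under B1–B6, $\sup_{v\in V_T}|N_T(v)|/(1+\|v\|^2)=o_p(1)$.*

**Proof.** Fix $v$, and put $w=1+\|v\|^2$ and $d_t=[e_t(v)-\mathrm E_{t-1}e_t(v)]/w$. We first show that

$$|d_t|\le C\delta^2,\qquad\sum\mathrm E_{t-1}d_t^2\le C\rho^2m_4.\tag{5}$$

The first bound follows from (3). For the second, put $a=\rho X_tv$. Since $f_t$ is bounded,

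$$\mathrm E_{t-1}e_t(v)^2\le C\delta^{G+4}\int\left[\mathcal K(s-a)-\mathcal K(s)+J_ta'\nabla\mathcal K(s)\right]^2ds.\tag{6}$$

The expression in brackets equals $-\int_0^1a'\nabla\mathcal K(s-\tau a)\,d\tau$ when $J_t=0$, and $\int_0^1(1-\tau)a'\nabla^2\mathcal K(s-\tau a)a\,d\tau$ when $J_t=1$. Apply the Cauchy–Schwarz inequality in $\tau$ and integrate over $s$. Since $\nabla\mathcal K$ and $\nabla^2\mathcal K$ are square integrable, we obtain, for every $a$,

$$\int[\mathcal K(s-a)-\mathcal K(s)]^2ds\le C\|a\|^2,\tag{7}$$

$$\int[\mathcal K(s-a)-\mathcal K(s)+a'\nabla\mathcal K(s)]^2ds\le C\|a\|^4.\tag{8}$$

Now $\|a\|\le\rho\|Z_t\|\|v\|$, and $\rho\|Z_t\|>1$ when $J_t=0$. In both cases, therefore, the integral in (6) is at most $C\rho^4\|Z_t\|^4w^2$. By (1), this gives $\mathrm E_{t-1}d_t^2\le C\rho^2\|Z_t\|^4/T$ and proves (5).

Second, let $\lambda=\sqrt{\ln T}/\rho$. By (1), $\lambda\delta^2=(\delta/\rho)^2\rho\sqrt{\ln T}\to0$, so $\lambda|d_t|\le1$ for all $t$ and $v$ once $T$ is large. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathrm E_{t-1}e^{\pm\lambda d_t}\le\exp(\lambda^2\mathrm E_{t-1}d_t^2)$. By successive conditioning,

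$$\mathrm E\exp\left(\pm\lambda\sum d_t-\lambda^2\sum\mathrm E_{t-1}d_t^2\right)\le1.$$

Markov's inequality and (5) then show that, outside an event of probability at most $2T^{-2p}$,

$$\frac{|N_T(v)|}{1+\|v\|^2}=\left|\sum d_t\right|\le\frac{2p\ln T}\lambda+\lambda\sum\mathrm E_{t-1}d_t^2\le(2p+Cm_4)\rho\sqrt{\ln T}.\tag{9}$$

Third, the radius of $V_T$ is at most $R\sqrt T$, so the grid $V_T\cap T^{-1}\mathbb Z^p$ has $O(T^{3p/2})$ points. With probability tending to one, (9) holds at all of them. Given any $v\in V_T$, round its coordinates towards zero to obtain a grid point $\bar v$ with $\|\bar v\|\le\|v\|$ and $\|v-\bar v\|\le\sqrt p/T$. Since $\nabla\mathcal K$ is bounded, both $e_t$ and $\mathrm E_{t-1}e_t$ are Lipschitz in $v$ with constant $C\delta^2\rho\|Z_t\|$. Hence $|N_T(v)-N_T(\bar v)|\le C\delta^2\rho m_1$.

With probability tending to one, the supremum in the lemma is thus at most $(2p+Cm_4)\rho\sqrt{\ln T}+C\delta^2\rho m_1$, which is $o_p(1)$ by (1). $\square$

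**Lemma 3** *Under B1–B6, $S_T\xrightarrow{d}\mathcal N(0,B_0)$.*

**Proof.** By (3), the terms of $S_T$ are martingale differences bounded by $C\delta^2\to0$. It remains to show that $\sum\operatorname{Var}_{t-1}(g_t)\xrightarrow{p}B_0$.

Put $\mu_t=\mathrm E_{t-1}\nabla\mathcal K(U_t/\delta)$. By (1),

$$\operatorname{Var}_{t-1}(g_t)=T^{-1}J_tX_t'\Sigma_tX_t,\qquad\Sigma_t=\int\nabla\mathcal K(s)\nabla\mathcal K(s)'f_t(\delta s)\,ds-\delta^{-G}\mu_t\mu_t'.$$

Both sides of (2) can be differentiated in $a$ under the integral sign, because $\nabla\mathcal K$ and $\nabla f_t$ are bounded and $\mathcal K$ is integrable. At $a=0$ this gives $\mu_t=-\delta^{G+1}\int\mathcal K(s)\nabla f_t(\delta s)\,ds$, so $\|\mu_t\|\le C\delta^{G+1}$. Since also $|f_t(\delta s)-f_t(0)|\le C\min(1,\delta\|s\|)$,

$$\|\Sigma_t-f_t(0)\mathcal M\|\le\varepsilon_T\equiv C\int\|\nabla\mathcal K(s)\|^2\min(1,\delta\|s\|)\,ds+C\delta^{G+2},$$

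and $\varepsilon_T\to0$ by dominated convergence. Finally, $1-J_t\le\rho^2\|Z_t\|^2$, so

$$\left\|\sum\operatorname{Var}_{t-1}(g_t)-T^{-1}\sum f_t(0)X_t'\mathcal MX_t\right\|\le C(\varepsilon_Tm_2+\rho^2m_4)=o_p(1).$$

By the ergodic theorem, $T^{-1}\sum f_t(0)X_t'\mathcal MX_t$ converges to $B_0$. $\square$
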